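# Approximation thresholds for tokenizer vocabulary selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Vocabulary selection asks for $k$ tokens, out of a given list of candidate strings, that shorten a corpus as much as possible. The best known approximation ratio is $0.3287$, and the known hardness results only exclude ratios close to one. We give an algorithm with ratio $(1-e^{-2})/2>0.432$ and prove that any constant ratio above $2(e^{-1}-e^{-2})<0.466$ is NP-hard. When no candidate occurs twice in the same word, we determine the approximation threshold exactly: it is $1/2$.

## 1 Introduction

A language model reads text as a sequence of *tokens* from a fixed *vocabulary*. The cost of training and inference grows with the length of this sequence, so vocabularies are commonly chosen to compress a training corpus. The standard methods, such as byte-pair encoding [17], are greedy heuristics, and finding an optimal vocabulary is NP-hard [13, 20].

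We study the formulation of Lim et al. [13]. The input consists of a corpus $\mathcal W$ of strings, called *words*, with counts $\nu_W\ge0$, a set $\mathcal T$ of *candidates* of length at least two, and a budget $k$. Single symbols are always available as tokens. For $X\subseteq\mathcal T$, let $f_W(X)$ be the length of $W$ minus the smallest number of pieces in a segmentation of $W$ into single symbols and members of $X$. *Vocabulary selection* is the problem of maximizing the total saving

$$h(X)=\sum_{W\in\mathcal W}\nu_W f_W(X)\qquad\text{subject to } X\subseteq\mathcal T,\ |X|\le k.$$

If all substrings of the corpus are candidates, this is the *direct tokenization* problem of Whittington et al. [20] with the saving as objective.

If tokens could overlap, we would have an instance of maximum coverage, whose approximation threshold is $1-1/e$ [8]. Lim et al. observed that, on real corpora, their greedy algorithm GreedTok nearly matches the greedy algorithm for this relaxation. However, overlapping tokens exclude each other, and $h$ is not submodular. It has remained open which ratio is achievable, and in particular whether $1-1/e$ is.

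### 1.1 Our contribution

We show that $1-1/e$ is not achievable, and we locate the threshold in an interval of length less than $0.033$. Call a word *repetition-free* if no candidate occurs in it twice, and an instance repetition-free if all its words are. For these instances our bounds coincide. Table 1 lists the results.

**Table 1.** Approximability of the total saving. Here $\varepsilon>0$ is an arbitrary constant.

| | Instances | Approximation ratio | NP-hard ratio |
|---|---|---|---|
| Baliga et al. [3] | general | $0.3287$ | a constant close to $1$ |
| **this paper** | general | $(1-e^{-2})/2\approx0.4323$ | $2(e^{-1}-e^{-2})+\varepsilon\approx0.4651$ |
| **this paper** | repetition-free | $1/2-\varepsilon$ | $1/2+\varepsilon$ |

**Algorithm.** Both ratios come from one algorithm, which draws $k$ tokens independently from the solution of a linear program. In the general analysis, a newly drawn occurrence replaces the earlier ones that lie inside it. Its contribution can be blocked at three places, but we show that on average the three carry only two units of fractional mass. The ratio $0.432$ also holds for direct tokenization.

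**Hardness.** Overlapping tokens share symbols, so a vocabulary can coordinate its choices through their content, as in winnowing [16]. This is the obstacle to transferring hardness from abstract covering problems. We construct random words on which every vocabulary behaves like a mixture of independent choices. The resulting lower bounds hold over the binary alphabet, with all candidates of the same length.

**What remains open.** We do not determine the exact threshold for words with repetitions, although we prove that it is strictly below $1/2$. Our lower bounds use the candidate list and do not apply to direct tokenization.

### 1.2 Related work

The closest work is that of Baliga et al. [3]. They proved the ratio $0.3287$ for GreedTok and excluded an approximation scheme by a reduction from maximum $k$-vertex cover. Ion et al. [9] gave an approximation scheme for the saving when the alphabet is fixed and all substrings are candidates. Minimizing the number of tokens has the same optimal solutions but admits no constant ratio unless $\mathsf P=\mathsf{NP}$ [5, 11]. Kozma and Voderholzer [12] analyzed byte-pair encoding against the best sequence of merges, which is a different benchmark. Tempus et al. [19] used a linear relaxation to compute tokenizers and certify their quality on real data.

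Vocabulary selection has the two-stage form studied by Balkanski et al. [4]: one set is chosen for all inputs, and each input then uses a feasible part of it. Stan et al. [18] obtained the ratio $(1-e^{-2})/2$ by a replacement argument when the second stage is constrained by a matroid. Disjoint intervals do not form a matroid, so their analysis does not apply here.

Several of our tools are known. The rule that an occurrence may absorb earlier ones but may not cut them comes from GreedTok [13]. Keeping an object when no conflicting object arrived earlier is Matérn's thinning [14], a standard form of contention resolution [6]. Accepting each object with exactly half of its fractional value is the attenuation method of [1, 7]. Our reduction follows Feige [8] in making inconsistent labels behave independently. It also uses the dyadic square-function bound for ergodic averages (see [10]), whose short proof we include.

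**Organization.** Section 2 fixes the notation, and Section 3 introduces the relaxation. Section 4 presents the algorithm, and Section 5 presents the reduction. The remaining proofs are in the appendices.

## 2 Preliminaries

**Notation.** An *occurrence* is an interval $I$ of positions in a word that spells a candidate $w(I)$. We write $\mathcal I_W$ for the set of occurrences in $W$. A *packing* is a set of pairwise disjoint occurrences. Thus $f_W(X)$ is the maximum of $\sum_I(|I|-1)$ over packings in $\mathcal I_W$ that use only tokens of $X$. It can be computed by dynamic programming.

A *gap* is a pair of consecutive positions, and $I$ *covers* a gap if it contains both positions. Hence $I$ covers exactly $|I|-1$ gaps. We write $(z)_+=\max\{z,0\}$, and $\|\cdot\|$ denotes the $L^2$ norm of a random variable.

### 2.1 Label Cover

A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with label sets $\Sigma$ for $U$ and $\Gamma$ for $V$, and a map $\pi_{uv}\colon\Sigma\to\Gamma$ for each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

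**Theorem 2.1** ([2, 15]; see [8] for regularity). *For every $\delta>0$ there are finite sets $\Sigma,\Gamma$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.*

## 3 A linear relaxation of vocabulary selection

We use a variable $x_w\ge0$ for each candidate and a variable $y_I\ge0$ for each occurrence. Put $\mathrm{LP}_W=\sum_{I\in\mathcal I_W}(|I|-1)y_I$. The relaxation maximizes $\sum_W\nu_W\mathrm{LP}_W$ subject to $\sum_w x_w=k$ and

$$\sum_{I\ni p}y_I\le1\quad\text{for every position }p,\tag{1}$$

$$\sum_{I\ni p,\ w(I)=w}y_I\le x_w\quad\text{for every position }p\text{ and every }w\in\mathcal T.\tag{2}$$

A vocabulary and its optimal packings give a feasible solution, after increasing $x$ if necessary. The value of the relaxation is therefore at least the optimum.

**Lemma 3.1.** *Let $(x,y)$ be feasible. There is a distribution over pairs $(w,\Pi)$, where $\Pi$ is a packing of occurrences of $w$ in the corpus, such that $w$ has probability $x_w/k$ and $\Pr[I\in\Pi]=y_I/k$ for every $I$. It has polynomial support and can be computed in polynomial time.*

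*Proof.* Fix $w$ with $x_w>0$. By (2), the vector $(y_I/x_w)_{w(I)=w}$ puts mass at most one on each position. Interval matrices are totally unimodular, so this vector is a convex combination of packings, and Carathéodory's theorem gives such a combination in polynomial time. Draw $w$ with probability $x_w/k$, and draw $\Pi$ from its combination. ∎

## 4 Algorithm

**Algorithm 1** (LP Sampling)

1. Compute an optimal solution $(x,y)$ of the relaxation.
2. For $i=1,\dots,k$, draw $w_i$ independently with $\Pr[w_i=w]=x_w/k$.
3. Return $X=\{w_1,\dots,w_k\}$.

The guarantees hold word by word. They are proved in Appendix B.

### 4.1 General words

**Theorem 4.1.** *For every word $W$, the output of LP Sampling satisfies*

$$\mathbf E f_W(X)\ge\frac{1-e^{-2}}2\,\mathrm{LP}_W.$$

*In particular, LP Sampling is a $(1-e^{-2})/2$-approximation algorithm.*

### 4.2 Repetition-free words

In a repetition-free word, different occurrences become available almost independently. We can then build a better packing from left to right.

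**Theorem 4.2.** *For every repetition-free word $W$, the output of LP Sampling satisfies*

$$\mathbf E f_W(X)\ge\frac12\Bigl(1-\frac1{\sqrt k}\Bigr)\mathrm{LP}_W.$$

If $k<\varepsilon^{-2}$, we can enumerate all vocabularies in polynomial time. This gives the ratio $1/2-\varepsilon$ on all repetition-free instances.

### 4.3 Complexity

A corpus of total length $n$ contains $O(n^2)$ occurrences. The relaxation therefore has polynomial size, even when all substrings are candidates. We may assume $k\le|\mathcal T|$, so LP Sampling runs in polynomial time.

**Remark 4.3.** The ratio $(1-e^{-2})/2$ can also be achieved deterministically. See the end of Appendix B.1.

## 5 Hardness of approximation

**Theorem 5.1.** *For every $\varepsilon>0$, it is NP-hard to approximate vocabulary selection*

1. *within $1/2+\varepsilon$ on repetition-free instances, and*
2. *within $2(e^{-1}-e^{-2})+\varepsilon$ on general instances.*

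*Both statements hold over the binary alphabet with candidates of equal length.*

Together with Theorem 4.2, this shows that the threshold for randomized polynomial-time algorithms on repetition-free instances is exactly $1/2$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

### 5.1 The reduction

Take a Label Cover instance with $\Sigma=\{0,\dots,a-1\}$ and $|\Gamma|=b$. The reduction has integer constants $N\ge q\ge2$ and $H$, and an alphabet $\mathbb Z_P$ with $P=O(|U|)$. Set

$$R=2ab,\qquad r=qab,\qquad L=2^HR.$$

**Candidates.** Identify the set of *colors* $\mathcal C=U\times\Sigma$ with a subset of $\mathbb Z_P$. A string of length $L+1$ is a candidate of color $c\in\mathcal C$ if its last symbol minus its first symbol equals $c$. Each color has $P^L$ candidates. The budget is $k=|U|P^L$.

**Templates.** Choose $v\in V$ uniformly. For each $(j,\gamma)\in\mathbb Z_q\times\Gamma$, choose an independent uniform neighbor $u_{j\gamma}$ of $v$. Choose a uniform bijection $\rho\colon\Gamma\to\{0,\dots,b-1\}$. These choices form a *template*.

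The *items* of the template are the triples $i=(j,\gamma,\sigma)$ with $\pi_{u_{j\gamma}v}(\sigma)=\gamma$. Item $i$ has color $c(i)=(u_{j\gamma},\sigma)$. There are at most $r$ items.

**Words.** Given a template, generate a word as follows.

1. Choose a scale $d$ uniformly from $\{2,4,\dots,2^H\}$.
2. Draw *blocks* $B_j$ ($j\in\mathbb Z_q$) of length $Rd$ and a *core* $Z$ of length $L-(R-a)d>0$, all with independent uniform symbols. Divide each block into *cells* $0,\dots,R-1$ of length $d$.
3. For each item $i=(j,\gamma,\sigma)$, choose an independent uniform offset $t_i\in\{0,\dots,d-1\}$. Its *start symbol* is at offset $t_i$ in cell $2a\rho(\gamma)+a+\sigma$ of $B_j$. Its *end symbol* is at offset $t_i$ in cell $2a\rho(\gamma)+\sigma$ of $B_{j+1}$.
4. For each item $i$, overwrite its end symbol with its start symbol plus $c(i)$.
5. Output $B_0ZB_1Z\cdots ZB_N$, with block indices taken modulo $q$.

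The start cells and end cells of the items are all distinct, so the overwrites do not interact.

Number the copies of the core $0,\dots,N-1$. In $B_jZB_{j+1}$, the end symbol of an item $i=(j,\gamma,\sigma)$ lies $Rd+|Z|-ad=L$ positions after its start symbol. Hence $i$ yields an occurrence of color $c(i)$ around every core $n\equiv j\pmod q$. All these occurrences spell the same token, and we call them *planted*.

An outcome is *clean* if every occurrence is planted and distinct items spell distinct tokens. The corpus consists of the words of the clean outcomes, weighted by their probabilities. There are polynomially many outcomes, and the weights can be scaled to integers.

For the analysis, generate $\rho$ by sorting independent uniform numbers $\tau_\gamma\in[0,1)$. Represent the occurrence of $(j,\gamma,\sigma)$ around core $n$ by the *point* $n+\tau_\gamma$.

**Lemma 5.2.** *Two planted occurrences are disjoint if and only if their points are at distance at least $1$. An outcome fails to be clean with probability at most $((2N+1)L|\mathcal C|+r^2)/P$.*

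### 5.2 Analysis

Fix a vocabulary $X$ with $|X|\le k$. Let $\chi_i$ indicate that the token of item $i$ belongs to $X$. Let $G\le N$ be the largest number of disjoint planted occurrences of items with $\chi_i=1$. By Lemma 5.2, $G$ is determined by the template and $\chi$. Moreover,

$$h(X)=L\cdot\mathbf E[G\cdot\mathbf 1_{\mathrm{clean}}].\tag{3}$$

The main lemma says that $X$ cannot use the contents of the tokens to correlate the bits $\chi_i$ with their places in the template.

**Lemma 5.3.** *There is a random vector $\theta\in[0,1]^{\mathcal C}$, independent of the template and satisfying $\mathbf E\sum_c\theta_c\le|U|$, with the following property. For every template, the law of $\chi$ is within total variation distance $(3r2^r+4rR)/\sqrt H$ of the ideal law, which first draws $\theta$ and then draws independent bits with means $\theta_{c(i)}$.*

Take a Poisson process of intensity $\lambda$ on $[0,q)$ and extend it with period $q$ to $[0,N)$. Let $N\Psi_{q,N}(\lambda)$ be the expected size of its largest subset with pairwise distances at least $1$.

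**Lemma 5.4.** *Suppose that $\Psi_{q,N}(\lambda)\le\alpha+\beta(\lambda-1)$ for all $\lambda\ge0$, where $\alpha,\beta>0$. If the Label Cover instance has value at most $\delta$, then under the ideal law*

$$\mathbf E\,G/N\le\alpha+2q^2(1+1/\beta)\sqrt\delta.$$

**Lemma 5.5.** *The bound on $\Psi_{q,N}$ assumed in Lemma 5.4 holds for some $\beta>0$*

1. *with $\alpha=\frac12+\frac1{2q}$ if $N=q$, and*
2. *with $\alpha=2(e^{-1}-e^{-2})+\frac1N$ if $q=2$.*

The four lemmas are proved in Appendix C.

*Proof of Theorem 5.1.* For the first statement, take $N=q$ large. Each item then has one occurrence, so clean words are repetition-free. For the second statement, take $q=2$ and $N$ large.

Fix $\eta>0$. Choose $\delta$ so that the error term in Lemma 5.4 is at most $\eta$. Theorem 2.1 then fixes $a$ and $b$. Next choose $H$ so that the distance in Lemma 5.3 is at most $\eta$. Finally choose $P=O(|U|)$ so that the probability in Lemma 5.2 is at most $\eta$.

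Suppose that a labeling $\ell$ satisfies every edge. Let $X$ consist of all candidates with a color $(u,\ell(u))$, $u\in U$. Then $|X|=k$. In every template, the items $(j,\gamma,\ell(u_{j\gamma}))$ with $\gamma=\ell(v)$ have their tokens in $X$ and supply the points $n+\tau_\gamma$ for all $0\le n<N$. Thus $G=N$, and $h(X)\ge(1-\eta)LN$ by (3).

If the value is at most $\delta$, then (3) and Lemmas 5.3–5.5 give $h(X)\le(\alpha+2\eta)LN$ for every feasible $X$. Taking $\eta$ small proves both ratios.

To make the alphabet binary, encode a symbol with binary digits $z_1,\dots,z_m$, where $m=\lceil\log_2P\rceil$, as $110\,z_10\,z_20\cdots z_m0$. The pattern $11$ appears only at the start of a codeword, so no new occurrences arise. All candidates still have equal length, so $h$ is only rescaled. ∎

## References

[1] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.

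[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] K. Baliga, A. Xie, and A. Byju. GreedTok is a 0.3287-approximation, and greedy tokenizers lose order $1/\log k$ on fixed alphabets. arXiv:2611.07346, 2026.

[4] E. Balkanski, B. Mirzasoleiman, A. Krause, and Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. *ICML*, 2016.

[5] A. Bastan, X. He, A. Pavan, and N. V. Vinodchandran. Tokenization: Hardness and bicriteria approximation algorithms. arXiv:2611.15074, 2026.

[6] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

[7] J. P. Dickerson, K. A. Sankararaman, A. Srinivasan, and P. Xu. Allocation problems in ride-sharing platforms: Online matching with offline reusable resources. *AAAI*, 2018.

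[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[9] A. R. Ion, R. Mateiu, A. Miclaus, and A. Popa. How hard is tokenisation? Algorithms and complexity beyond NP-hardness. arXiv:2611.12348, 2026.

[10] R. L. Jones, I. V. Ostrovskii, and J. M. Rosenblatt. Square functions in ergodic theory. *Ergodic Theory Dynam. Systems*, 1996.

[11] V. Kastreva, P. Whittington, D. Komm, and T. Pimentel. Tokenisation is not in APX. arXiv:2611.34938, 2026.

[12] L. Kozma and J. Voderholzer. Theoretical analysis of byte-pair encoding. arXiv:2411.08671, 2024.

[13] J. P. Lim, S. Tan, D. Choo, and H. W. Lauw. A partition cover approach to tokenization. *NeurIPS*, 2025.

[14] B. Matérn. *Spatial Variation*. Second edition, Springer, 1986.

[15] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[16] S. Schleimer, D. S. Wilkerson, and A. Aiken. Winnowing: Local algorithms for document fingerprinting. *SIGMOD*, 2003.

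[17] R. Sennrich, B. Haddow, and A. Birch. Neural machine translation of rare words with subword units. *ACL*, 2016.

[18] S. Stan, M. Zadimoghaddam, A. Krause, and A. Karbasi. Probabilistic submodular maximization in sub-linear time. *ICML*, 2017.

[19] J. Tempus et al. Tokenisation via convex relaxations. Preprint, 2026.

[20] P. Whittington, G. Bachmann, and T. Pimentel. Tokenisation is NP-complete. *ACL*, 2025.

## A An auxiliary fact

We use the following elementary Poisson approximation.

**Lemma A.1.** *Let $\tau$ be uniform on $[0,1)$, and retain each of the points $\tau,1+\tau,\dots,q-1+\tau$ independently with probability $p$. The resulting set is within total variation distance $(qp)^2$ of a Poisson process of intensity $p$ on $[0,q)$.*

*Proof.* Let $z=qp$. We may assume $z\le1$. Each of the two sets is empty with probability at least $1-z$ and is a singleton with probability at least $z(1-z)$. In both cases, a singleton is uniform on $[0,q)$. The two laws therefore share mass at least $1-z^2$. ∎

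## B Proofs for LP Sampling

Fix a word $W$. By Lemma 3.1, we may attach to each draw $w_i$ a packing $\Pi_i$ of occurrences of $w_i$ in $W$, so that the packings are independent and $\Pr[I\in\Pi_i]=y_I/k$.

### B.1 Proof of Theorem 4.1

Call $I\in\Pi_i$ *kept* if no member of $\Pi_1\cup\dots\cup\Pi_{i-1}$ contains the first or the last position of $I$. If two kept occurrences intersect, they come from different rounds, and the earlier one lies inside the later one. The maximal kept occurrences therefore form a packing. It follows that $f_W(X)$ is at least the number of gaps covered by kept occurrences.

Fix a gap $g$. Let $\mathcal I_g$ be the set of occurrences covering $g$, and let $Y=\sum_{I\in\mathcal I_g}y_I$. The values $Y$ of all gaps sum to $\mathrm{LP}_W$. It thus suffices to show that a kept occurrence covers $g$ with probability at least $Y(1-e^{-2})/2$. We may assume $Y>0$.

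For $I\in\mathcal I_g$, let $\mathcal B(I)$ consist of the occurrences that cover $g$, contain the first position of $I$, or contain the last position of $I$. Let $m_I=\sum_{J\in\mathcal B(I)}y_J$. Let $y_I^-$ be the total $y$-mass of the members of $\mathcal I_g$ that start no later than $I$. Let $y_I^+$ be the total mass of those that end no earlier than $I$.

Every occurrence counted in $y_I^-$ contains the first position of $I$. By (1), the occurrences outside $\mathcal I_g$ that contain this position have mass at most $1-y_I^-$. The same argument applies to the last position, so

$$m_I\le Y+(1-y_I^-)+(1-y_I^+).$$

Of any two occurrences, one starts no later than the other. Hence $\sum_{I\in\mathcal I_g}y_Iy_I^-\ge Y^2/2$, and the same holds for $y_I^+$. We obtain

$$\frac1Y\sum_{I\in\mathcal I_g}y_Im_I\le Y+2-\frac Y2-\frac Y2=2.\tag{4}$$

Let $\mathcal E_{g,I,i}$ be the event that $I\in\Pi_i$ and no earlier packing contains a member of $\mathcal B(I)$. On this event, $I$ is kept and is the first drawn occurrence to cover $g$. For fixed $g$, these events are therefore disjoint. By the union bound, one packing avoids $\mathcal B(I)$ with probability at least $(1-m_I/k)_+$.

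If $k=1$, the events have total probability $Y$. If $k\ge2$, their total probability is at least

$$\sum_{i=1}^k\sum_{I\in\mathcal I_g}\frac{y_I}k\Bigl(1-\frac{m_I}k\Bigr)_+^{i-1}\ge\frac Yk\sum_{i=1}^k\Bigl(1-\frac2k\Bigr)^{i-1}=\frac Y2\Bigl(1-\Bigl(1-\frac2k\Bigr)^k\Bigr)\ge\frac{1-e^{-2}}2\,Y.$$

The first inequality follows from (4) and Jensen's inequality, because $m\mapsto(1-m/k)_+^{i-1}$ is convex and nonincreasing. ∎

For Remark 4.3, count the events $\mathcal E_{g,I,i}$ that occur in the whole corpus, with weights $\nu_W$. This count is at most $h(X)$, and its expectation is at least $(1-e^{-2})/2$ times the value of the relaxation. Given the first rounds, its conditional expectation is a sum of polynomially many products of single-round probabilities. These can be computed from the distribution of Lemma 3.1, so the method of conditional expectations applies.

### B.2 Proof of Theorem 4.2

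Since $W$ is repetition-free, each $\Pi_i$ contains at most one occurrence. Extend the sequence of packings indefinitely, and let $M$ be an independent Poisson variable with mean $k$. The numbers of times that the occurrences $I$ are drawn in rounds $1,\dots,M$ are independent Poisson variables with means $y_I$.

From these draws we construct a packing that accepts each $I$ with probability exactly $y_I/2$. We scan the positions from left to right. Suppose that the claim holds for all occurrences starting before position $p$. Let $s$ be the total mass of the occurrences starting at $p$. If $s=0$, there is nothing to do.

Call $p$ *free* if no previously accepted occurrence contains it. By (1), the probability $\varphi$ that $p$ is free satisfies

$$\varphi\ge1-\frac{1-s}2=\frac{1+s}2.$$

This event is independent of the draws that start at $p$. If $p$ is free and there is at least one such draw, choose one of them uniformly and accept it with probability

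$$\frac s{2\varphi(1-e^{-s})}.$$

This number is at most one because $(1+s)(1-e^{-s})\ge s$. An occurrence $I$ starting at $p$ is chosen with probability $\varphi(1-e^{-s})y_I/s$, so it is accepted with probability $y_I/2$. This completes the induction.

Finally, discard every occurrence that was drawn in a round $i$ with $k<i\le M$. The remaining packing uses only tokens of $X$. The probability that $I$ is drawn in such a round is at most

$$\frac{y_I}k\,\mathbf E(M-k)_+=\frac{y_I}{2k}\,\mathbf E|M-k|\le\frac{y_I}{2\sqrt k}.$$

Thus $I$ remains with probability at least $(1-k^{-1/2})y_I/2$. Multiply by $|I|-1$ and sum over $I$. ∎

## C Proofs for the reduction

### C.1 Proof of Lemma 5.2

Planted occurrences around the same core intersect, and those around nonadjacent cores are disjoint. Consider occurrences of $(j,\gamma,\sigma)$ and $(j+1,\gamma',\sigma')$ around cores $n$ and $n+1$. In the block between these cores, the first ends in cell $2a\rho(\gamma)+\sigma$ and the second starts in cell $2a\rho(\gamma')+a+\sigma'$. They are disjoint exactly when $\rho(\gamma)\le\rho(\gamma')$, that is, when $\tau_\gamma\le\tau_{\gamma'}$. This proves the first claim.

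For the second claim, fix the template, the scale and the offsets. Consider an interval of length $L+1$ that is not planted. Its first and last symbols are independent and uniform, for the following reasons.

- They are not copies of the same symbol, since copies lie at distances divisible by $Rd+|Z|=L+ad$.
- The first is not a start symbol, since the interval is not planted.
- They are not the end symbol and the start symbol of one item, in this order. That would require $q(L+ad)$ to divide $2L$.

The interval therefore spells a candidate with probability $|\mathcal C|/P$. There are at most $(2N+1)L$ such intervals. Distinct items have independent uniform start symbols, so they spell the same token with probability at most $1/P$. A union bound finishes the proof. ∎

### C.2 Proof of Lemma 5.3

For a color $c$ and $z\in\mathbb Z_P^L$, let $\phi_c(z)$ indicate that $(z_1,\dots,z_L,z_1+c)\in X$. For uniform $z$,

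$$\sum_c\mathbf E\phi_c(z)=|X|/P^L\le|U|.\tag{5}$$

The bit $\chi_i$ is the value of $\phi_{c(i)}$ on the first $L$ symbols of a planted occurrence of $i$. Let $\chi_i^0$ be its value on the same positions before the overwrites. Fix the template. We compare $\chi$ with $\chi^0$, and then $\chi^0$ with the ideal law.

**Step 1: the overwrites have little effect.** Fix $d$, and perform the overwrites one item at a time. At every stage, define a bit vector by evaluating the functions $\phi_{c(i)}$ on the current symbols. We claim that one overwrite changes the probability of any given bit vector by at most $d^{-1/2}$.

Consider the overwrite of item $i$. Let its start cell be cell $x$ of $B_j$, so that its end cell is cell $x-a$ of $B_{j+1}$. No other item meets both cells. Indeed, suppose that an item starting in cell $x'$ of $B_{j'}$ meets both. If $j'=j$, then $x'\le x$ and $x'-a\ge x-a$, so it is item $i$. The only other possibility is $q=2$ and $j'=j+1$. This requires both $x'\le x-a$ and $x'-a\ge x$, which is impossible.

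Let $\mathbf s,\mathbf z\in\mathbb Z_P^d$ be the contents of the start cell and the end cell before the overwrite. Condition on all symbols outside these two cells and on all offsets other than $t=t_i$. Then $\mathbf s$, $\mathbf z$ and $t$ are independent and uniform. The indicator of a given bit vector factors as

$$F(\mathbf z)\,Q_t(\mathbf s,\mathbf z_{<t}),$$

where both factors take values in $\{0,1\}$. Here $F$ collects the conditions on the other items that meet the end cell. It depends on neither $\mathbf s$ nor $t$. The factor $Q_t$ collects the remaining conditions, including the one on item $i$.

Let $F_t(\mathbf z_{<t})=\mathbf E[F\mid\mathbf z_{<t}]$. For fixed $t$, the probabilities of the bit vector before and after the overwrite are

$$\mathbf E[Q_t\,F_t(\mathbf z_{<t})]\qquad\text{and}\qquad\mathbf E[Q_t\,F_{t+1}(\mathbf z_{<t},s_t+c(i))].$$

The symbol $s_t+c(i)$ is uniform and independent of $\mathbf z_{<t}$. Hence the two probabilities differ by at most $\|F_{t+1}-F_t\|$. Martingale increments are orthogonal, so

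$$\frac1d\sum_{t=0}^{d-1}\|F_{t+1}-F_t\|\le\Bigl(\frac1d\sum_{t=0}^{d-1}\|F_{t+1}-F_t\|^2\Bigr)^{1/2}\le d^{-1/2}.$$

This proves the claim. Sum over the at most $r$ overwrites and $2^r$ bit vectors, and average over $d$. Since $\mathbf E\,d^{-1/2}\le3/H$, the laws of $\chi$ and $\chi^0$ are within total variation distance $3r2^r/H$.

**Step 2: cell averages are nearly determined by the core.** Fix a color $c$, and let $\xi_0,\xi_1,\dots$ be independent uniform symbols. Define

$$A_d(x)=\frac1d\sum_{p=xd}^{(x+1)d-1}\phi_c(\xi_p,\dots,\xi_{p+L-1}),\qquad\Delta_d=\|A_d(1)-A_d(0)\|.$$

By stationarity, $\|A_d(x)-A_d(0)\|\le x\Delta_d$. Since $A_{2d}(0)=(A_d(0)+A_d(1))/2$, the parallelogram identity gives

$$\Delta_d^2=4\bigl(\|A_d(0)\|^2-\|A_{2d}(0)\|^2\bigr).$$

The sum over the $H$ scales telescopes and is at most $4$. Therefore $\mathbf E_d\,\Delta_d\le2/\sqrt H$.

For fixed $d$, regard $\xi$ as beginning with a block, the core and another block, so that $Z=(\xi_{Rd},\dots,\xi_{L+ad-1})$. Define

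$$\theta_c=\theta_c(d,Z)=\mathbf E[A_d(0)\mid Z].$$

The variable $A_d(0)$ does not depend on the symbols after $Z$. Hence $\theta_c$ is also the orthogonal projection of $A_d(0)$ onto the functions of $(\xi_p)_{p\ge Rd}$. Since $A_d(R)$ is such a function,

$$\|A_d(0)-\theta_c\|\le\|A_d(0)-A_d(R)\|\le R\Delta_d.$$

Consequently, for every cell $0\le x<R$,

$$\mathbf E_d\,\|A_d(x)-\theta_c\|\le2R\,\mathbf E_d\,\Delta_d\le4R/\sqrt H.\tag{6}$$

The vector $\theta$ is a function of $(d,Z)$, so it is independent of the template. We also have $\mathbf E\theta_c=\mathbf E\phi_c$, and (5) gives $\mathbf E\sum_c\theta_c\le|U|$.

**Step 3: comparison with the ideal law.** Condition on $d$, the core, and the blocks before the overwrites. The offsets are independent, so the bits $\chi_i^0$ are independent. If item $i$ starts in cell $x$ of $B_j$, the mean of $\chi_i^0$ is $A_d(x)$ for the color $c(i)$, evaluated on $B_jZB_{j+1}$. This string has independent uniform symbols because $q\ge2$.

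Couple each $\chi_i^0$ with a bit of mean $\theta_{c(i)}$, independently over the items. By (6), some pair differs with probability at most $4rR/\sqrt H$. Adding the bound of Step 1 proves the lemma. ∎

### C.3 Proof of Lemma 5.4

Fix $\theta$, and put $\bar\theta=\sum_c\theta_c/|U|$. Call $(j,\gamma)$ *active* if some item $(j,\gamma,\sigma)$ has bit $1$. Given $v$, these events are independent of each other and of the numbers $\tau_\gamma$. The probability $p_{v\gamma}$ that $(j,\gamma)$ is active does not depend on $j$, and

$$p_{v\gamma}\le\mathbf E_{u\sim v}\min\Bigl\{1,\sum_{\sigma\in\pi_{uv}^{-1}(\gamma)}\theta_{(u,\sigma)}\Bigr\},\tag{7}$$

where $u$ is a uniform neighbor of $v$. Put $\lambda_v=\sum_\gamma p_{v\gamma}$ and $\mu_v=\max_\gamma p_{v\gamma}$. By (7) and biregularity, $\mathbf E_v\lambda_v\le\bar\theta$.

We first show that $\mu_v$ is small on average. Label each $v$ by a maximizer of $p_{v\gamma}$. Call $u$ *light* if $\sum_\sigma\theta_{(u,\sigma)}\le\delta^{-1/2}$. At most a $\sqrt\delta\,\bar\theta$ fraction of $U$ is not light. Label each light $u$ randomly, giving it the label $\sigma$ with probability at least $\sqrt\delta\,\theta_{(u,\sigma)}$, and label the other vertices arbitrarily.

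This labeling satisfies at most a $\delta$ fraction of the edges. At the chosen labels, the light vertices therefore contribute at most $\sqrt\delta$ to the average over $v$ of the right side of (7). The other vertices contribute at most $\sqrt\delta\,\bar\theta$. Thus

$$\mathbf E_v\,\mu_v\le\sqrt\delta\,(1+\bar\theta).\tag{8}$$

Now fix $v$ and apply Lemma A.1 to each $\gamma$. The set $\{j+\tau_\gamma:(j,\gamma)\text{ active}\}$ is within total variation distance $q^2\sum_\gamma p_{v\gamma}^2\le q^2\lambda_v\mu_v$ of a Poisson process of intensity $\lambda_v$ on $[0,q)$. If $\lambda_v\le1+1/\beta$, then Lemma 5.2 and the assumed bound on $\Psi_{q,N}$ give

$$\mathbf E[G/N\mid\theta,v]\le\alpha+\beta(\lambda_v-1)+q^2(1+1/\beta)\mu_v.$$

This also holds if $\lambda_v>1+1/\beta$, because the right side then exceeds one. Average over $v$ and $\theta$, using (8) and $\mathbf E\bar\theta\le1$. ∎

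### C.4 Proof of Lemma 5.5

Let $S$ be the size of the largest subset of the periodic Poisson process with pairwise distances at least $1$.

**The case $N=q$.** An optimal subset is obtained by scanning from the left and selecting each point that is at distance at least $1$ from the last selected one. Let $D$ be the measure of the times in $[0,q)$ at which a point would be selected if it appeared. This condition depends only on the past, so $\mathbf ES=\lambda\,\mathbf ED$. Each selected point blocks its own unit interval within $[0,q+1)$, so $S+D\le q+1$. Hence

$$\Psi_{q,q}(\lambda)\le\Bigl(1+\frac1q\Bigr)\frac\lambda{1+\lambda}\le\Bigl(1+\frac1q\Bigr)\Bigl(\frac12+\frac{\lambda-1}4\Bigr).$$

**The case $q=2$.** Let $M$ be the number of points in $[0,2)$. If $M=0$, then $S=0$. Otherwise, sort these points by their fractional parts. Their integer parts form a sequence of $M$ independent fair bits. Let $K$ be the number of maximal runs of equal bits, and let $J=\lceil K/2\rceil$.

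Points selected from consecutive unit intervals $[n,n+1)$ have increasing fractional parts and alternating parities. They therefore correspond to an alternating subsequence of the bits. An alternating subsequence that begins with the opposite of the first bit has length at most $K-1<2J$. Thus, among any $2J$ consecutive unit intervals beginning with that parity, one contains no selected point. It follows that

$$S\le N-\Bigl\lfloor\frac{N-1}{2J}\Bigr\rfloor\le N\Bigl(1-\frac1{2J}\Bigr)+1.$$

Given $M=m\ge1$, the variable $K-1$ is binomial with parameters $m-1$ and $1/2$. Hence $\Pr[J=i\mid M=m]=2^{1-m}\binom m{2i-1}$. Using $\frac1{2i}\binom m{2i-1}=\frac1{m+1}\binom{m+1}{2i}$, we obtain

$$g_m:=\mathbf E\Bigl[1-\frac1{2J}\Bigm|M=m\Bigr]=1-\frac{2-2^{1-m}}{m+1}.$$

Set $g_0=0$. Since $M$ is Poisson with mean $2\lambda$, we have $\Psi_{2,N}(\lambda)\le\psi(\lambda)+1/N$, where

$$\psi(\lambda)=\mathbf E\,g_M=1-e^{-2\lambda}-\frac{(1-e^{-\lambda})^2}\lambda,\qquad\psi(1)=2(e^{-1}-e^{-2}).$$

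It remains to show that $\psi$ is concave. Put $D_m=g_{m+2}-2g_{m+1}+g_m$. Then $D_0=-1/2$, $D_1=1/16$, $D_2=0$ and $D_3=-1/96$. For $m\ge1$ we can write

$$g_m=1-2\int_{1/2}^1\bigl(t^m-(1-t)^m\bigr)\,dt.$$

For $m\ge2$ this gives

$$D_m=-2\int_{1/2}^1t^2(1-t)^2\bigl(t^{m-2}-(1-t)^{m-2}\bigr)\,dt\le0.$$

With $z=2\lambda$, we conclude that

$$\psi''(\lambda)=4e^{-z}\sum_{m\ge0}D_m\frac{z^m}{m!}\le4e^{-z}\Bigl(-\frac12+\frac z{16}-\frac{z^3}{576}\Bigr)<0.$$

The last inequality holds because $z/16<1/2$ for $z\le6$, and $z/16\le z^3/576$ for $z\ge6$.

Therefore $\psi(\lambda)\le\psi(1)+\psi'(1)(\lambda-1)$ for all $\lambda\ge0$. The slope $\beta=\psi'(1)$ is positive, since $\psi(\lambda)\to1>\psi(1)$ as $\lambda\to\infty$. ∎
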